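# Aggregating Safe Planning Trees in Rounds: Complete Plans at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in a discounted Markov decision process with $A$ actions and at most $K$ successors per state-action pair. Put $\kappa=\log_{1/\gamma}K$ and $\alpha=\log_{1/\gamma}A$. The ASOP algorithm of Kedenburg, Fonteneau and Munos aggregates independent planning trees and reaches accuracy $\epsilon$ with a budget of order $\epsilon^{-(2+\kappa+\alpha)}$. Their proof controls a complete policy, while the best later bounds concern a single action or value.

We keep the guarantee for the complete policy and grow the trees in $R$ rounds. For $\gamma\ge 1/2$, we show that the optimal exponent is
$$\frac{\kappa^{R+1}-\alpha^{R+1}}{\kappa^{R}-\alpha^{R}}$$
up to an additive term of at most $\log_{1/\gamma}(C\log A)$, where $C$ is an absolute constant. As $R$ grows, this expression decreases from $\kappa+\alpha$ to $\max(\kappa,\alpha)$. When $K>CA\log A$, the minimax budget is $\epsilon^{-\kappa}$ up to logarithmic factors, and $\Theta(\log\log(1/\epsilon))$ rounds are necessary and sufficient to reach it.

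## 1 Introduction

Look-ahead trees make it possible to plan in Markov decision processes (MDPs) whose state spaces are far too large to enumerate. The planner explores the future of one initial state with a simulator, and its cost is the number of simulator calls.

ASOP [1] grows a forest of independent trees and combines them at the end. By Theorem 1 of [1], about $\epsilon^{-2-\kappa}$ trees of size $\epsilon^{-\alpha}$ give simple regret below $\epsilon$. Two features of this result matter here. First, the trees can be grown in parallel, and the proof uses only their *safe* part, which is built without looking at rewards. Second, the proof bounds the loss of the whole policy computed from the forest. That policy can be executed with no further simulation.

We ask how small the budget can be if both features are kept, but the planner may look at its results a few times. Our algorithm fixes the policy from the top down, one block of depths per round, and each round consists of independent safe trees. The table lists exponents of $1/\epsilon$ for a complete $\epsilon$-optimal plan. In it, $\rho_R(\kappa,\alpha)$ is the fraction displayed above and $\eta=\log_{1/\gamma}(C\log A)$.

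| Planner | Upper bound | Lower bound |
|---|---|---|
| ASOP [1] | $2+\kappa+\alpha$ | $\kappa+\alpha$ |
| One round | $\max(2,\kappa+\alpha)$ | $\kappa+\alpha$ |
| $R$ rounds, $\gamma\ge1/2$ | $\eta+\rho_R((\kappa-\eta)_+,\alpha)$ | $\rho_R(\kappa,\alpha)$ |
| Any number of rounds, $\gamma\ge1/2$ | $\max(\kappa,\alpha+\eta)$ | $\max(\kappa,\alpha)$ |

Thus the product $KA$ of the branching factors is replaced by $\max(K,CA\log A)$. In the last two rows, the upper bounds need only an entropy condition in place of the bound on the number of successors.

Section 2 reviews earlier work and section 3 fixes the setting. The algorithm is presented in section 4 and analyzed in section 5. Section 6 proves the lower bounds and section 7 concludes. The appendix shows that the factor $\log A$ is nearly unavoidable for a safe subroutine.

## 2 Related work

Sparse sampling [2] selects an action at a cost that is independent of the state space but superpolynomial in $1/\epsilon$. The single successor state trees (S3-trees) of [1] are closely related to trajectory trees [3] and to the scenarios of DESPOT [4]. StOP [5], TrailBlazer [6] and MDP-GapE [7] have problem-dependent guarantees. For finite $K$, the worst-case exponent of TrailBlazer for one value is $\max(2,\kappa+\alpha)$. We obtain a strictly smaller exponent, for a complete plan, whenever $\gamma\ge1/2$, $K>C\log A$ and $R\ge2$.

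Multilevel methods remove the dependence on $K$ for one value. Beck, Jentzen, Kleinberg and Kruse [8] proved a polynomial bound, and Belomestny [9, 10] obtained exponents of order $\log A/(1-\gamma)$. These methods do not output a plan, and for a plan the dependence on $K$ cannot be removed.

We use an estimator of this kind as a subroutine. To approach our lower bound, we need one with a fixed sampling tree and an exponent close to $\alpha$, so we construct it in full. Its ingredients are known:

- multilevel differences [8];
- exponential weights [11], and their use for averaging errors in dynamic programming [12];
- recursive evaluation of iterates on demand [13];
- control variates taken from a monotone sequence of value functions [14].

Fixing a policy forward in time by querying an expert is the idea of forward training [15]. Balanced batch grids and $\log\log$ round counts are familiar from batched bandits [16] and batched reinforcement learning [17]. We are not aware of an earlier trade-off between rounds and branching factors for planning trees. The appendix uses the comparison with erasure channels described in [18].

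## 3 Formalization

Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ with countable $\mathcal S$, $A=|\mathcal A|\ge2$ and rewards $r(s,a,s')\in[0,1]$. A simulator call at $(s,a)$ returns a fresh $s'\sim p(\cdot|s,a)$ and the corresponding reward. This is the only access to $p$ and $r$. The MDP is *$K$-bounded* if each $p(\cdot|s,a)$ has at most $K$ support points. We write
$$\beta=\log(1/\gamma),\qquad \bar v=\frac1{1-\gamma},\qquad \kappa=\frac{\log K}{\beta},\qquad \alpha=\frac{\log A}{\beta}.$$
The optimal value functions are $v^*$ and $Q^*$, and $\mathcal T$ is the Bellman optimality operator.

A *plan* $\pi$ is a finite table that assigns actions $\pi_i(s)$ to pairs of a time $i$ and a state $s$. Outside the table, a fixed default action is played. The *loss* of a plan at the initial state $s_0$ is
$$\ell(\pi)=v^*(s_0)-v^\pi(s_0)=\sum_{i\ge0}\gamma^i\,\mathbb E_\pi\big[v^*(s_i)-Q^*(s_i,\pi_i(s_i))\big],\tag{1}$$
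where the second equality follows by telescoping. All terms are nonnegative, and the first is the simple regret of [1]. A bound on the loss is therefore also a bound on the simple regret.

A planner *uses $R$ rounds* if its calls form $R$ consecutive batches, and the choice of each call depends only on internal randomness, on the states seen so far, and on the rewards of earlier batches. Its *budget* is a deterministic bound on the number of calls. The notation $\tilde O$ hides constants and powers of $\log(2/\epsilon)$ that depend only on $\gamma$, $A$ and $K$.

For $x\ge0$ and $y>0$, let $S=\sum_{i<R}y^ix^{R-1-i}$, with $0^0=1$, and define
$$\rho_R(x,y)=\frac1S\sum_{i=0}^{R}y^ix^{R-i},\qquad \phi_j(x,y)=\frac1S\sum_{i<j}y^ix^{R-1-i}.$$
For $x\ne y$, we have $\rho_R(x,y)=(x^{R+1}-y^{R+1})/(x^R-y^R)$. The grid $0=\phi_0\le\dots\le\phi_R=1$ satisfies, by direct substitution,
$$x\phi_j+y(1-\phi_{j-1})=\rho_R(x,y)\qquad(1\le j\le R).\tag{2}$$
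Also $\rho_R=x+y^R/S=y+x^R/S$. Hence $\rho_R$ is nondecreasing in $x$ and at most $(1+1/R)\max(x,y)$. For $x\ge y$,
$$\frac xR\Big(\frac yx\Big)^R\le\rho_R(x,y)-x\le x\Big(\frac yx\Big)^R.\tag{3}$$

## 4 Algorithm

We call the algorithm SPR, for "Safe Planning in Rounds". It uses a forest that evaluates plans (section 4.1) and a safe tree that makes one decision (section 4.2). Section 4.3 assembles them.

### 4.1 Evaluating plans: graded forests

In a complete S3-tree, every inner node has one independently sampled child per action. A tree of depth $i+1$ costs at most $2A^{i+1}$ calls, and each plan traces one path in it.

Given $h\ge1$, $\delta\in(0,1)$ and numbers $\Lambda_i\ge0$, the *graded forest* contains, for each $i<h$,
$$m_i=\big\lceil\gamma^{-2(h-i)}\big(\Lambda_i+\log(4h/\delta)\big)\big\rceil$$
complete S3-trees of depth $i+1$ rooted at $s_0$. Let $\hat r_i^\pi$ be the average reward that $\pi$ receives at step $i$ in these $m_i$ trees. We estimate $v^\pi(s_0)$ by $\hat v^\pi=\sum_{i<h}\gamma^i\hat r_i^\pi$.

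### 4.2 Safe trees for one decision: the Stream procedure

Assume $\gamma\ge1/2$. Let $c$ be a large absolute constant, fixed in Lemma 3, and put $C=ec$. Define
$$B=cA\log A,\qquad q=\frac{\log(eB)}{\beta}=\alpha+\eta,\qquad \theta=e^{-1/q},\qquad \mu=\frac\theta\gamma,\qquad J=\lceil1/\beta\rceil,$$
$$\tau=\frac{1-\theta}{432},\quad T=\Big\lceil\frac{\log A}{\tau}\Big\rceil,\quad L=\frac{1+\log(A/\tau)}{1-\theta},\quad M_j=8^j\Big\lceil\frac{56L^2}{\tau}\Big\rceil,\quad \lambda_n=\frac{\mu^n}{144\bar v}\quad(n\in\mathbb Z).$$
These satisfy
$$\mu^q=B,\qquad 1<\mu\le2,\qquad \mu^J\le e/\gamma<6,\qquad \gamma\lambda_n=\theta\lambda_{n-1}.\tag{4}$$

Algorithm 1 produces a sequence of value estimates at precision level $n$. We write $X_n(s)$ for the average of the $T$ outputs of $\mathrm{Stream}(s,n,T)$. Every occurrence of Stream or $X$ denotes a fresh run.

---

**Algorithm 1:** $\mathrm{Stream}(s,n,t)$

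**Data:** A state $s$, a level $n\in\mathbb Z$, a length $t\le T$.
**Result:** Numbers $W_1,\dots,W_t$.

If $n\le0$, return $W_1=\dots=W_t=\bar v$. Otherwise, for $i=1,\dots,t$:

1. For each action $a$:
   - Draw $s'\sim p(\cdot|s,a)$. Let $W'$ be the last output of $\mathrm{Stream}(s',n-1,i)$.
   - Let $Z$ be the average of $M_{J+1}$ copies of $X_{n-J-1}(s')$.
   - Compute
   $$G=\gamma\bar v+\operatorname{avg}_{M_n}\big[r(s,a,s'')\big]+\sum_{j=J+1}^{n-1}\operatorname{avg}_{M_j}\big[\gamma X_{n-j}(s'')-\gamma X_{n-j-1}(s'')\big],$$
   where $\operatorname{avg}_M$ averages $M$ independent copies, each with its own $s''\sim p(\cdot|s,a)$.
   - Set $Y_i(a)=G+\gamma(W'-Z)$.
2. Let $w_i$ be the probability vector proportional to $\exp\big(\lambda_n\sum_{l<i}Y_l(\cdot)\big)$.
3. Set $W_i=\lambda_n^{-1}\big[\tau+\log\sum_a(w_i(a)+\tau/A)\,e^{\lambda_nY_i(a)}\big]$.

---

The shape of the sampling tree and the actions on its edges are fixed in advance. Observed values enter only the arithmetic.

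For $k\ge1$, the procedure $\mathrm{Decide}(s,k)$ takes the least $n\ge1$ with $2(L+\log 2A)/\lambda_n\le\bar v\gamma^k$. It runs $\mathrm{Stream}(s,n,T)$ and returns an action maximizing $\hat Q(a)=T^{-1}\sum_iY_i(a)$.

### 4.3 Aggregation in rounds: the SPR algorithm

Let $h$ be the least positive integer with
$$\bar v(h+1)^2\gamma^{h-1}\le\epsilon/8.\tag{5}$$
Then $h=\tilde O(1)$ and $\gamma^{-h}=\tilde O(1/\epsilon)$. Put $\kappa'=(\kappa-\eta)_+$ and $h_j=\lceil h\,\phi_j(\kappa',\alpha)\rceil$. Round $j$ fills in the plan at the depths $h_{j-1}\le i<h_j$.

---

**Algorithm 2:** BuildPlan

**Data:** The initial state $s_0$ and the depths $0=h_0\le\dots\le h_R=h$.
**Result:** A plan $\pi$.

For each round $j=1,\dots,R$:

1. For each $h_{j-1}\le i<h_j$ and each grade $1\le k\le h-i$, run
$$m_{i,k}=\big\lceil K^iA^{i-h_{j-1}}\gamma^{-q(h-i-k)}\big\rceil$$
independent jobs. A job starts at $s_0$, follows $\pi$ for $h_{j-1}$ steps, and then plays uniformly random actions until depth $i$. At its endpoint $s$, it runs $\mathrm{Decide}(s,k)$.
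2. For each such $i$ and each endpoint $s$ at depth $i$, let $\pi_i(s)$ be the answer of the first job of highest grade that ended there.

---

SPR runs $b=\lceil\log_2(2/\delta)\rceil$ independent copies of BuildPlan side by side. In the first round it also grows a graded forest with $\Lambda_i=\log b$. It returns the candidate plan with the largest $\hat v^\pi$. Within a round, no job communicates with another.

## 5 Finite-sample analysis

We begin with the forest, which on its own already improves the bound of [1] for all $\gamma$, $K$ and $A$. Two plans *agree through step $i$* if they induce the same law of $(s_0,a_0,\dots,s_i,a_i)$.

**Lemma 1.** *Let $\Pi$ be a set of plans, independent of the graded forest, that falls into at most $e^{\Lambda_i}$ classes under agreement through step $i$, for each $i<h$. If $h$ satisfies (5), then with probability at least $1-\delta/2$, we have $|\hat v^\pi-v^\pi(s_0)|\le\epsilon/8$ for all $\pi\in\Pi$.*

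*Proof.* The path of a fixed plan in an S3-tree has the law of its trajectory. By Hoeffding's inequality, $\hat r_i^\pi$ deviates from its mean by more than $\gamma^{h-i}$ with probability at most $e^{-\Lambda_i}\delta/(2h)$. Plans in one class have the same $\hat r_i^\pi$. A union bound over classes and depths leaves a total error of at most $h\gamma^h+\bar v\gamma^h\le\epsilon/8$. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\epsilon,\delta\in(0,1)$, one round of $\tilde O(\epsilon^{-\max(2,\kappa)})\log(2/\delta)$ independent S3-trees, with total budget $\tilde O(\epsilon^{-\max(2,\kappa+\alpha)})\log(2/\delta)$, yields a plan with $\mathbb P(\ell(\pi)<\epsilon)\ge1-\delta$ in every $K$-bounded MDP.*

*Proof.* As in [1], a plan reaches at most $K^l$ states at step $l$, given its earlier choices. So Lemma 1 applies to the set of all plans, with $\Lambda_i=(i+1)K^i\log A$. The supremum of $v^\pi(s_0)$ over plans is $v^*(s_0)$, so a maximizer of $\hat v^\pi$ has loss at most $\epsilon/4$ on the event of that lemma.

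Up to logarithmic factors, the number of trees is $\sum_{i<h}\gamma^{-2(h-i)}K^i$ and the budget is $\sum_{i<h}\gamma^{-2(h-i)}(KA)^i$. Both sums are geometric, which gives the stated rates. ∎

We turn to Stream. Let
$$U_n(s)=\mathbb EX_n(s),\qquad y_n(s)=\tfrac1{12}-\lambda_n\big(U_{n-J}(s)-v^*(s)\big).$$
In the next lemma, the term $y_n^2$ is a potential. It prevents the bias caused by random transitions from being paid again at every level.

**Lemma 2.** *For every $n\in\mathbb Z$, every state $s$ and every output $W_i$ of $\mathrm{Stream}(s,n,\cdot)$:*

- *(a) $U_n\ge\mathcal TU_{n-1}$ and $0\le\lambda_n(U_n-v^*)\le1/72$;*
- *(b) $\mathbb E\,e^{\lambda_n(W_i-v^*(s))}\le\exp\big(1/72-y_n(s)^2\big)$;*
- *(c) $\mathbb E\,e^{-\lambda_n(W_i-v^*(s))}\le e^L$.*

*For $n\ge1$, we also have $\mathbb E\,e^{\pm\lambda_n(Y_i(a)-Q^*(s,a))}\le e^L$ for every $a$.*

*Proof.* For $n\le0$, we have $W_i=U_n=\bar v\ge\mathcal T\bar v$ and $0\le\lambda_n(\bar v-v^*)\le1/144$. This gives (a)–(c).

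Let $n\ge1$ and assume (a)–(c) at all lower levels. By (a) and $\mu^J<6$, the functions $y_n$ and $y_{n-1}$ take values in $[0,1/12]$. Fix $i$ and $a$. The sum defining $G$ telescopes in expectation, so
$$\mathbb EG=\mathbb E\big[r(s,a,s')+\gamma U_{n-J-1}(s')\big].\tag{6}$$
Put $g=\lambda_n(v^*(s)-Q^*(s,a))\ge0$ and $\bar y=\mathbb E\,y_{n-1}(s')$. From (4) and (6),
$$\lambda_n\big(Y_i(a)-Q^*(s,a)\big)=\theta\big(y_{n-1}(s')-\bar y\big)+\theta\lambda_{n-1}\big(W'-v^*(s')\big)+\xi,\tag{7}$$
where $\xi=\lambda_n(G-\mathbb EG)-\gamma\lambda_n(Z-U_{n-J-1}(s'))$.

*Step 1: the noise.* We claim that
$$\mathbb E[e^{\pm\xi}\mid s',W']\le e^\tau.\tag{8}$$
Suppose that $\mathbb E\cosh\Xi\le e$ and $|u|\le1/2$. With an independent copy $\Xi'$ of $\Xi$,
$$\mathbb Ee^{u(\Xi-\mathbb E\Xi)}\le\mathbb E\cosh(u(\Xi-\Xi'))\le\mathbb E\cosh(2u\Xi)\le1+4u^2(e-1)\le e^{7u^2}.$$
For $k<n$, parts (b) and (c) and Jensen's inequality give $\mathbb E\cosh(\lambda_k(X_k-v^*)/L)\le e$ at every state. By (4) and the convexity of $\cosh$, each of the variables
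$$\frac{\lambda_0r(s,a,s'')}{2L},\qquad\frac{\gamma\lambda_k\big(X_k(s'')-X_{k-1}(s'')\big)}{2L},\qquad\frac{\gamma\lambda_k\big(X_k(s')-v^*(s')\big)}{2L}$$
therefore satisfies the condition on $\Xi$, conditionally on $s'$.

Given $(s',W')$, the variable $\xi$ is a sum of independent centered averages. The average with index $j$ contains $M_j$ copies of $\pm2L\mu^j\Xi$, so it contributes at most $28L^2\mu^{2j}/M_j\le\tau2^{-j-1}$ to the logarithm of the moment generating function. Each $j\ge1$ occurs at most twice, which proves (8).

*Step 2: proof of (b).* Exponentiate (7) and apply (8). Then apply (b) at level $n-1$, using the concavity of $x\mapsto x^\theta$. This gives
$$\mathbb Ee^{\lambda_n(Y_i(a)-Q^*(s,a))}\le e^{\tau+\theta/72-\theta\bar y}\;\mathbb E\,e^{\theta(y_{n-1}(s')-y_{n-1}(s')^2)}\le e^{\tau+\theta/72-\theta\bar y^2}.\tag{9}$$
The last inequality holds because $y\mapsto e^{\theta(y-y^2)}$ is concave on $[0,1]$.

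The inequality $U_{n-J}\ge\mathcal TU_{n-J-1}$ implies $y_n(s)\le g+z$, where $z=\theta\bar y+(1-\theta)/12$. Both $y_n(s)$ and $z$ lie in $[0,1/12]$, so
$$y_n(s)^2\le g+z^2\le g+\theta\bar y^2+(1-\theta)/144.$$
Since $(1-\theta)/144=3\tau$, inequality (9) yields
$$\mathbb Ee^{\lambda_n(Y_i(a)-v^*(s))}\le\exp\big(1/72-y_n(s)^2-2\tau\big).$$
The weights $w_i$ are independent of $Y_i$. The definition of $W_i$ thus multiplies this bound by $e^\tau(1+\tau)\le e^{2\tau}$, which proves (b).

*Step 3: proof of (c).* By (7), (8) and (c) at level $n-1$,
$$\mathbb Ee^{-\lambda_n(Y_i(a)-Q^*(s,a))}\le e^{1/12+\tau+\theta L}\le e^{1+\theta L}.\tag{10}$$
For an optimal action $a$, we have $e^{-\lambda_nW_i}\le(A/\tau)e^{-\lambda_nY_i(a)}$. Since $(A/\tau)e^{1+\theta L}=e^L$, part (c) follows. Inequalities (9) and (10) also give the last assertion of the lemma.

*Step 4: proof of (a).* The exponential weights telescope:
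$$\sum_{i\le T}\log\sum_aw_i(a)e^{\lambda_nY_i(a)}=\log\Big(\frac1A\sum_ae^{\lambda_n\sum_{i\le T}Y_i(a)}\Big).$$
As $T\tau\ge\log A$, it follows that $X_n(s)\ge T^{-1}\sum_iY_i(a)$ for every $a$. The law of the $i$th output of a stream does not depend on the requested length. By (6), the right-hand side therefore has expectation $\mathbb E[r(s,a,s')+\gamma U_{n-1}(s')]$. Hence $U_n\ge\mathcal TU_{n-1}\ge v^*$. The upper bound in (a) follows from (b) and Jensen's inequality. ∎

**Lemma 3.** *If the absolute constant $c$ is large enough, then in every MDP the action $\hat a=\mathrm{Decide}(s,k)$ satisfies*
$$\mathbb E\big[v^*(s)-Q^*(s,\hat a)\big]\le\bar v\gamma^k.$$
*It uses at most $D\gamma^{-kq}$ calls, where $D$ depends only on $\gamma$ and $A$.*

*Proof.* By Lemma 2 and convexity, $\mathbb Ee^{\pm\lambda_n(\hat Q(a)-Q^*(s,a))}\le e^L$. Summing over actions and signs and applying Jensen's inequality gives
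$$\mathbb E\max_a|\hat Q(a)-Q^*(s,a)|\le(L+\log2A)/\lambda_n.$$
The regret of $\hat a$ is at most twice this maximum, which proves the first claim.

Let $N_{n,t}$ be the cost of $\mathrm{Stream}(s,n,t)$, and write $N_n=N_{n,T}$. These vanish for $n\le0$. For $n\ge1$, we have $N_{n,t}=A\sum_{i\le t}(N_{n-1,i}+F_n)$, where
$$F_n=1+M_n+M_{J+1}N_{n-J-1}+\sum_{j=J+1}^{n-1}M_j(1+N_{n-j}+N_{n-j-1}).$$
Put $\omega=B/(B-A)$. We first check that, for large $c$,
$$96M_0\,\omega^T(8/B)^J\le1.\tag{11}$$
Since $\beta<1$, we have $q\ge\max(\log A,\log c)$. Also $1/(1-\theta)\le2q$. Thus $1/\tau\le864q$, $L=O(q^2)$ and $M_0=O(q^5)$, with absolute constants. Moreover, for large $c$,
$$T\log\omega\le\frac{2\log A}{\tau}\cdot\frac{2A}{B}\le\frac{3456q}{c},\qquad J\log\frac B8\ge\frac q2.$$
The left side of (11) is therefore $O(q^5)\exp(3456q/c-q/2)$. Since $q\ge\log c$, it is at most one for a large absolute $c$.

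We now prove by induction on $n$ that $N_{n,t}\le D_0B^n(\omega^t-1)$, where $D_0=32M_0$. The induction hypothesis, $B\ge16$ and (11) give
$$F_n\le2M_08^n+3D_0\omega^T\sum_{j>J}M_08^jB^{n-j}\le D_0B^{n-1}\Big(\frac12+48M_0\omega^T(8/B)^J\Big)\le D_0B^{n-1}.$$
Hence $N_{n,t}\le AD_0B^{n-1}\sum_{i\le t}\omega^i=D_0B^n(\omega^t-1)$, because $\omega/(\omega-1)=B/A$.

Finally, $B^n=\mu^{nq}$, and the level chosen by Decide has $\mu^n=O(\gamma^{-k})$, with a constant depending only on $\gamma$ and $A$. ∎

We can now state the main upper bound. It needs only the condition
$$\sum_{s'}p(s'|s,a)^{1-1/q}\le K^{1/q}\qquad\text{for all }s,a.\tag{12}$$
This says that the Rényi entropy of order $1-1/q$ of each transition is at most $\log K$. By concavity, every $K$-bounded MDP satisfies (12).

**Theorem 2.** *Let $\gamma\ge1/2$, $R\ge1$ and $\epsilon,\delta\in(0,1)$. In every MDP satisfying (12), SPR uses $R$ rounds and returns a plan with $\mathbb P(\ell(\pi)<\epsilon)\ge1-\delta$. Its budget is, uniformly in $R$,*
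$$\tilde O\Big(\epsilon^{-\eta-\rho_R((\kappa-\eta)_+,\,\alpha)}\Big)\log\frac2\delta,\qquad \eta=\frac{\log(C\log A)}{\log(1/\gamma)}.$$

*Proof.* Consider one copy of BuildPlan and a depth $i$ treated in round $j$. Condition on all jobs of smaller depth. This fixes $\pi_0,\dots,\pi_{i-1}$, and hence the law $P_i$ of $s_i$ under the final plan. By (12), the subadditivity of $x\mapsto x^{1-1/q}$ and induction on $i$,
$$\sum_sP_i(s)^{1-1/q}\le K^{i/q}.$$

The jobs of depth $i$ are conditionally independent. Each ends at $s$ with probability at least $A^{-(i-h_{j-1})}P_i(s)$, since its random actions may coincide with those of the plan. Using $e^{-x}\le x^{-1/q}$, we obtain
$$\sum_sP_i(s)\,\mathbb P(\text{no job of grade }k\text{ ends at }s)\le\Big(\frac{K^iA^{i-h_{j-1}}}{m_{i,k}}\Big)^{1/q}\le\gamma^{h-i-k}.\tag{13}$$

Let $k(s)$ be the highest grade of a job ending at $s$, or zero if there is none. The job that supplies $\pi_i(s)$ is selected from the endpoints alone. Given the endpoints, Lemma 3 therefore bounds the expected regret of $\pi_i(s)$ by $\bar v\gamma^{k(s)}$. For $k(s)=0$ this bound is trivial. Furthermore,
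$$\gamma^{k(s)}\le\gamma^{h-i}+\sum_{k=1}^{h-i}\gamma^{k-1}\,\mathbf 1\{\text{no job of grade }k\text{ ends at }s\}.$$
By (13), the expected regret at step $i$ is at most $\bar v(h+1)\gamma^{h-i-1}$. Then (1) and (5) give
$$\mathbb E\,\ell(\pi)\le\bar vh(h+1)\gamma^{h-1}+\bar v\gamma^h\le\epsilon/8.$$

By Markov's inequality, each copy has loss at most $\epsilon/4$ with probability at least $1/2$. With probability at least $1-\delta/2$, some copy does. Apply Lemma 1 to the $b$ candidates. With probability at least $1-\delta$, the selected plan has loss at most $\epsilon/2$.

It remains to count calls. A job of grade $k$ costs at most $(h+D)\gamma^{-kq}$. The jobs with indices $(i,k)$ therefore cost at most
$$2(h+D)K^iA^{i-h_{j-1}}\gamma^{-q(h-i)}=2(h+D)\,\gamma^{-[(\kappa-\eta)i+\alpha(h-h_{j-1})+\eta h]}.$$
We have $i\le h\phi_j$ and $h_{j-1}\ge h\phi_{j-1}$. By (2), the bracket is at most $h(\eta+\rho_R(\kappa',\alpha))$. There are at most $h^2$ pairs $(i,k)$ in each of the $b$ copies. The graded forest costs $\tilde O(\epsilon^{-\max(2,\alpha)})\log(2/\delta)$, and $\max(2,\alpha)\le q\le\eta+\rho_R(\kappa',\alpha)$. ∎

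**Remark 1.** If $K>C\log A$ and $R\ge2$, the exponent is strictly below $\kappa+\alpha$. Taking $R=h$ gives the budget $\tilde O(\epsilon^{-\max(\kappa,\alpha+\eta)})\log(2/\delta)$. For $K=A\to\infty$, this exponent is asymptotically half that of [1] and [6].

**Remark 2.** Condition (12) allows infinitely many successors. It also gives a small $K$ when one successor carries almost all the probability. If, for example, each transition is uniform on $K$ states, it coincides with the bound on the support.

## 6 Lower bounds

The following bounds hold even when the planner knows the transition probabilities and may call the simulator at any state.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $\epsilon\le\gamma^2\bar v/3$. Suppose that a planner with budget $N$ returns a plan of loss at most $\epsilon$ with probability at least $3/4$ in every $K$-bounded MDP with $A$ actions. Then*
$$N\ge\frac14\Big(\frac{\gamma^3\bar v}{3\epsilon}\Big)^{\max(\kappa,\alpha)}.$$
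*If it uses $R$ rounds, then also*
$$N\ge\frac1{64R^2}\Big(\frac{\gamma^3\bar v}{3\epsilon}\Big)^{\rho_R(\kappa,\alpha)}.$$

*Proof.* In this proof, let $h\ge2$ be the largest integer with $\gamma^h\bar v\ge3\epsilon$. Then $\gamma^{-(h-2)}>\gamma^3\bar v/(3\epsilon)$.

*The instances.* States are histories $(a_1,o_1,\dots,a_i,o_i)$ with $i\le h$. After each action, the next outcome is uniform on $\{1,\dots,K\}$. States of depth $h$, called leaves, are absorbing.

Draw an independent uniform action $\sigma(o_{1:i})$ for every outcome sequence of length $i<h$. A leaf pays reward one at each step if $a_{i+1}=\sigma(o_{1:i})$ for all $i<h$. All other rewards are zero. Thus $v^*(s_0)=\gamma^h\bar v$.

Let $o$ be a uniform outcome sequence of length $h$, independent of everything else. Say that the returned plan *succeeds* if it reaches a rewarding leaf along $o$. A plan of loss at most $\epsilon$ succeeds along at least two thirds of the sequences, so
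$$\mathbb P(\text{success})\ge1/2.\tag{14}$$

*Censored runs.* Call a leaf *below $o_{1:l}$* if its outcomes begin with $o_{1:l}$. Fix the randomness of the planner and the outcomes drawn by the simulator. The *$l$-censored run* is the run in which all leaves below $o_{1:l}$ pay zero.

Given $o_{1:l}$, this run is independent of the rest of $o$. It is also independent of the values of $\sigma$ on $o_{1:l}$ and its extensions. It coincides with the true run until the planner is shown a reward of one below $o_{1:l}$.

Let $E$ be the event that some call finds a reward of one below $o_{1:h-2}$. Outside $E$, the returned plan is that of the $(h-2)$-censored run. The last two actions of the censored plan along $o$ are both correct with probability $A^{-2}\le1/4$. By (14),
$$\mathbb P(E)\ge1/4.\tag{15}$$

*Any number of rounds.* Since $o$ is independent of the true run, $\mathbb P(E)\le NK^{-(h-2)}$. Comparison with the run in which all rewards are zero shows that a reward of one is found with probability at most $NA^{-h}$. Together with (15), these give the first bound.

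*$R$ rounds.* Put $\rho=\rho_R(\kappa,\alpha)$ and $h_j=\lceil(h-2)\phi_j(\kappa,\alpha)\rceil$. By (2),
$$K^{h_j}A^{h-h_{j-1}}\ge\gamma^{-\rho(h-2)}.$$
Let $E_j$ be the event that a call in the first $j$ rounds finds a reward of one below $o_{1:h_j}$. Then $E_0=\emptyset$ and $E_R=E$.

Fix $j$ and $z>0$, and write $l=h_{j-1}$. Outside $E_{j-1}$, the true run and the $l$-censored run make the same calls in the first $j$ rounds. By Markov's inequality, the true run makes more than $z$ calls at leaves below $o_{1:l}$ with probability at most $NK^{-l}/z$.

Now consider the first $\lfloor z\rfloor$ such calls of the censored run. By the independence noted above, each is at a rewarding leaf below $o_{1:h_j}$ with probability at most $K^{-(h_j-l)}A^{-(h-l)}$. Therefore
$$\mathbb P(E_j\setminus E_{j-1})\le\frac{NK^{-l}}z+zK^{-(h_j-l)}A^{-(h-l)}.$$
Minimizing over $z$ bounds the right side by $2\sqrt{N\gamma^{\rho(h-2)}}$. Summing over $j$ and using (15), we get $2R\sqrt{N\gamma^{\rho(h-2)}}\ge1/4$. This gives the second bound. ∎

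**Corollary 1.** *Consider complete plans in $K$-bounded MDPs, at confidence $3/4$.*

1. *If $KA\gamma^2\ge1$, the minimax exponent for one round is exactly $\kappa+\alpha$.*
2. *If $\gamma\ge1/2$, the minimax exponent for $R$ rounds lies between $\rho_R(\kappa,\alpha)$ and $\rho_R(\kappa,\alpha)+\eta$.*
3. *If $\gamma\ge1/2$ and $K>CA\log A$, the minimax budget over all planners is $\epsilon^{-\kappa}$ up to logarithmic factors. To reach it, $\Theta(\log\log(1/\epsilon))$ rounds are necessary and sufficient.*

*Proof.* Parts 1 and 2 follow from Theorems 1–3 and the monotonicity of $\rho_R$.

In part 3 we have $\kappa'=\kappa-\eta>\alpha$. By (3), the exponent in Theorem 2 is at most $\kappa+\kappa'(\alpha/\kappa')^R$. The excess over $\kappa$ is below $1/\log(1/\epsilon)$ for some $R=O(\log\log(1/\epsilon))$. The first bound of Theorem 3 shows that the resulting rate is optimal.

Conversely, suppose that the budget is $\tilde O(\epsilon^{-\kappa})$. We may assume $R\le\log(1/\epsilon)$. Theorem 3 and (3) force $R^{-1}(\alpha/\kappa)^R\log(1/\epsilon)=O(\log\log(1/\epsilon))$. Hence $R=\Omega(\log\log(1/\epsilon))$. ∎

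**Remark 3.** The optimistic part of ASOP looks at rewards while a tree grows. Theorem 3 nevertheless covers rounds of independent S3-trees with prescribed budgets, grown by any rule. In the instances above, an S3-tree contains at most one rewarding leaf state, because two of its branches separate by taking different actions after the same history.

A safe round can therefore grow the tree as if all rewards were zero. After the round, the planner keeps the calls up to the first reward of one. It simulates the rest of the rule without calls, since the transition law and the remaining rewards in that tree are known. So optimism inside independent trees cannot bring the exponent for a complete plan below $\kappa+\alpha$.

## 7 Conclusion

A single forest of independent trees must pay for actions and outcomes together. With a few rounds of aggregation, the cost of a complete plan is governed by the larger of the two branching factors, and $\rho_R$ describes the transition. The exponents are exact for one round when $KA\gamma^2\ge1$, and for unrestricted planners when $\gamma\ge1/2$ and $K>CA\log A$.

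In the other cases with $\gamma\ge1/2$, a gap of at most $\eta$ remains. For $K\le C\log A$ or $\gamma<1/2$, our worst-case guarantee is Theorem 1, which improves on [1] but only matches the exponent that [6] obtains for one value. The constant $C$ is large and has not been optimized, and we make no claim about practical performance.

## Appendix: Counterexample to removing the logarithm from safe decisions

Lemma 3 makes one decision in one round with exponent $(\log A+\log\log A+O(1))/\beta$. We show that both leading terms are needed.

**Proposition 1.** *Fix $\gamma$, let $A\to\infty$, and let $K\ge\log^2A$. Suppose that a one-round planner has simple regret at most $\epsilon$ with probability at least $3/4$ in every $K$-bounded MDP. Then the exponent of its budget is at least*
$$\frac{\log A+\log\log A-\log\log\log A-O(1)}{\log(1/\gamma)}.$$

*Proof.* Put $K'=\lfloor\log^2A\rfloor$ and $k=\lfloor\log A/(2\log\log A)\rfloor$. For large $A$, we have $K'>2k\ge2$ and $(K')^k\le A$.

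*The instances.* Take the history tree of section 6, with depth $h$ and $K'$ outcomes. Label its nodes with bits, from the top down:

- At a node labelled 0, independently for each action, a uniformly random set of $2k$ of its $K'$ successors is labelled 1, and the others 0.
- At a node labelled 1, do the same, except that one uniformly random action has all its successors labelled 1.

Each leaf pays its label at every step. By induction, the root has value $\gamma^h\bar v$ if its label is 1, and $\gamma^h\bar v(1-(1-2k/K')^h)$ otherwise.

Add a start state at which one action leads to the root and the others lead to an absorbing state whose value is midway between these two. Take the largest $h$ with
$$\gamma^{h+1}\bar v(1-2k/K')^h/2>\epsilon.$$
The planner must then identify the root label with probability at least $3/4$. In one round, the set of leaves whose rewards it observes is independent of the labels. Condition on this set, which has at most $N$ elements.

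*A measure of information.* For a channel $V=(V_0,V_1)$ with binary input, put $V_t=tV_1+(1-t)V_0$ and
$$\iota(V)=\sup_{0<t<1}t(1-t)\sum_y\frac{(V_1(y)-V_0(y))^2}{V_t(y)}=\sup_{0<t<1}\frac t{1-t}\chi^2(V_1\|V_t).$$
From the first expression, $\iota$ is convex in $V$, is at most $\min(1,\chi^2(V_1\|V_0))$, and is at least $\mathrm{TV}(V_0,V_1)^2$. The same expression gives $\chi^2(PV\|QV)\le\iota(V)\chi^2(P\|Q)$ for laws $P\ll Q$ on $\{0,1\}$. For measures of total masses $|P|$ and $|Q|$, this reads
$$\sum_y\frac{(PV)(y)^2}{(QV)(y)}\le(1-\iota(V))\frac{|P|^2}{|Q|}+\iota(V)\sum_{x\in\{0,1\}}\frac{P(x)^2}{Q(x)}.\tag{16}$$
The right side is the value of the left side for the channel that reveals its input with probability $\iota(V)$ and otherwise erases it.

For a node $x$, let $\iota_x$ be the coefficient of the channel from its label to the observed leaves in its subtree. Apply (16) to one child at a time, for each fixed value of the other children's outputs. This gives
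$$\iota_x\le\mathbb E\,\iota(V^I).$$
Here the random set $I$ contains each child $x'$ independently with probability $\iota_{x'}$, and $V^I$ is the channel from the label of $x$ to the labels in $I$.

*One level.* We claim that $\iota(V^I)\le3|I|/(Ak)$. Call an action *heavy* if more than $k$ of its successors lie in $I$, and *light* otherwise. The fraction $f$ of heavy actions is at most $|I|/(Ak)$. If $f\ge1/2$, the claim follows from $\iota\le1$.

Suppose that $f<1/2$. Under label 0, the revealed successors of a light action are all labelled 1 with probability at least $(k/K')^k\ge k/A$. Condition the special action under label 1 to be light. The likelihood ratio against label 0 is then an average of $(1-f)A$ independent variables of mean one. At most $|I|$ of them are nonconstant, and each has variance at most $A/k$. By convexity,
$$\iota(V^I)\le f+(1-f)\frac{|I|A/k}{(1-f)^2A^2}\le\frac{3|I|}{Ak}.$$

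*Conclusion.* We have shown that $\iota_x\le\frac3{Ak}\sum_{x'}\iota_{x'}$. A leaf has coefficient one if it is observed and zero otherwise, so $\iota_{\rm root}\le N(3/(Ak))^h$. Identifying the root label requires an average total variation distance of at least $1/2$. Hence $N\ge\frac14(Ak/3)^h$, and the exponent is at least
$$\frac{\log(Ak/3)}{\beta-\log(1-2k/K')}.$$
Since $k/K'=o(1/\log A)$, this is the stated bound. ∎

## References

[1] G. Kedenburg, R. Fonteneau, R. Munos. Aggregating optimistic planning trees for solving Markov decision processes. NIPS, 2013.

[2] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[3] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[4] A. Somani, N. Ye, D. Hsu, W. S. Lee. DESPOT: Online POMDP planning with regularization. NIPS, 2013.

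[5] B. Szörényi, G. Kedenburg, R. Munos. Optimistic planning in Markov decision processes using a generative model. NIPS, 2014.

[6] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. NIPS, 2016.

[7] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS, 2020.

[8] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[9] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

[10] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437.

[11] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

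[12] M. G. Azar, V. Gómez, H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.

[13] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[14] A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.

[15] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[17] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238.

[18] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.
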